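\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ham}{\mathcal{H}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Almost global fixed-time stabilization of generic revolute manipulators with a constant sampling period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-time stabilization is shown to survive sampling, in an almost global sense, for fully actuated frictionless serial manipulators with any number of revolute joints. The model is exact, the torques are unbounded, and the moment of inertia about the first axis is assumed to have a nondegenerate local maximum. The last condition holds for almost all link inertias if consecutive axes are distinct. We prove that a fixed number of constant torques, each held for one sampling period $h$, brings the arm exactly to the target from every initial state outside a closed null set, however fast the arm moves. The null set contains only states with momentum above $c/h$, and it is empty for two joints. Without gravity every $h>0$ is admissible. With gravity, all but countably many periods below an explicit threshold are admissible. Consequently, every fixed-time feedback that is continuous off the origin has a static, generally discontinuous, sampled-time version whose settling-time bound outside the null set tends to the original bound as $h\to0$.
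\end{abstract}

\section{Introduction}

A system is homogeneous if a dilation of its state amounts to a change of the time scale. For an asymptotically stable system, a negative homogeneity degree gives convergence in finite time, while a positive degree makes the time needed to enter a given ball bounded over all initial states \cite{BB,APA}. The two effects together give fixed-time stability \cite{P12}. Manipulators are a standard application of such controllers (see, e.g., \cite{HXH}), since inverse dynamics turns a manipulator into a set of double integrators.

These properties are easily destroyed by sampling \cite{Levant}. Discretizations that keep them are called consistent \cite{PEB}. Implicit sliding mode control \cite{AB} is an early example. The work closest to ours is that of Polyakov, Efimov and Ping \cite{PEP}. They define the consistent discretization of a controller and construct one for homogeneous feedbacks of nilpotent linear plants, subject to a contraction condition. A recent survey is \cite{Bingol}. For nonlinear plants the general sampled-data theory is semiglobal, with a period that shrinks as the initial state grows \cite{NTK}. Global asymptotic results with a fixed period use additional structure, such as homogeneity of degree zero \cite{Grune} or a chain of sets connected by constant inputs \cite{KK}. We know of no earlier result giving a state-independent settling time for a general manipulator whose torques are held over a fixed period.

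The difficulty lies at high speed. The Coriolis and centrifugal forces are quadratic in the velocity, and a held torque cannot cancel them. Between two samples the joints may make arbitrarily many turns of a possibly chaotic motion. A shorter period does not help, because it only rescales the velocities. Nor does the existence of a continuous-time controller help: Section~\ref{sec:ex} gives a homogeneous plant with a polynomial nearly fixed-time feedback for which every sampled-time controller blows up on an open set of initial states.

This paper shows that manipulators satisfying a generic inertia condition can nevertheless be steered to the origin in a bounded number of sampling periods, from almost every state and for the periods described in the abstract (Theorem~\ref{thm:steer}). An almost global consistent discretization of an arbitrary fixed-time controller follows (Theorem~\ref{thm:consistent}). The main idea is to make the arm move much faster before stopping it. A violent spin about the first axis makes the initial velocity negligible and traps the other joints in the centrifugal potential well. A small torque bias applied during the spin-down then dominates the final velocity, whatever the phases of the oscillations in the well. The use of a large auxiliary trajectory is in the spirit of Coron's return method \cite{Coron}. Routh reduction and adiabatic invariants are classical \cite{AKN}. The exact energy balance under a zero-order hold is used in \cite{SSSF}, and accessibility of sampled systems is studied in \cite{SS}.

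\textit{Notation}: $|\cdot|$ is the Euclidean norm; $\succ0$ denotes positive definiteness; $\lambda_{\max}$ is the largest eigenvalue of a symmetric matrix; $\mathcal{KL}$ is the usual class of comparison functions; a null set has zero Lebesgue measure; subscripts of $\Ham$ denote partial derivatives; $C$ denotes positive constants that may change from line to line.

\section{Problem Statement}

Consider a manipulator with joint angles $q\in\R^n$, momenta $p\in\R^n$, state $x=(q,p)$ and torques $u\in\R^n$:
\begin{equation}\label{eq:plant}
\dot q=M(q)^{-1}p,\qquad \dot p=-\partial_qE(q,p)-\nabla V(q)+u,\qquad E=\tfrac12p^\top M(q)^{-1}p .
\end{equation}
Here $M\succ0$ is the inertia matrix and $V$ is the potential of gravity. Angles are not reduced modulo $2\pi$, so a controller must also undo all the turns made by the joints. A \emph{step} is an interval of length $h$ on which $u$ is constant. A \emph{rest state} is a state with $p=0$. It is held by $u=\nabla V(q)$.

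A feedback $k\in C(\R^{2n}\setminus\{0\},\R^n)$ is called \emph{stabilizing} if there is $\xi\in\mathcal{KL}$ such that every solution of \eqref{eq:plant} with $u=k(x)$ satisfies $|x(t)|\le\xi(|x(0)|,t)$ as long as it is nonzero. It is \emph{fixed-time with bound $T$} if, in addition, no solution is nonzero on the whole of $[0,T]$.

\begin{definition}\label{def}
A family of maps $\tilde u_h:\R^{2n}\to\R^n$, indexed by a set of periods accumulating at zero, is an \emph{almost global consistent discretization} of $k$ if it has the following properties.
\begin{itemize}
\item \textbf{Consistency of stability.} For each $h$ in the set, the origin of \eqref{eq:plant} with
\[
u(t)=\tilde u_h(x(jh)),\qquad t\in[jh,(j+1)h),\quad j=0,1,\dots,
\]
is Lyapunov stable, and there are $T_h<\infty$ and a closed null set $Z_h$ such that $x(t)=0$ whenever $t\ge T_h$ and $x(0)\notin Z_h$.
\item \textbf{Control approximation.} As $h\to0$, $\tilde u_h\to k$ uniformly on compact subsets of $\R^{2n}\setminus\{0\}$.
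\end{itemize}
\end{definition}

This adapts \cite[Definition 1]{PEP}. It asks for exact arrival in a fixed time, where \cite{PEP} asks for finite-time or nearly fixed-time convergence. On the other hand, it allows an exceptional null set and requires no global bound on the overshoot.

\begin{assumption}\label{as:1}
We have $n\ge2$. The functions $M$ and $V$ are real analytic and $2\pi$-periodic in each angle. With $q=(\phi,y)\in\R\times\R^{n-1}$, the matrix $M$ does not depend on $\phi$.
\end{assumption}

Every serial arm with a fixed base and $n\ge2$ revolute joints satisfies Assumption~\ref{as:1}, for any direction of gravity. The entry $m(y)=M_{11}(y)$ is the moment of inertia of the arm about its first axis.

\begin{assumption}\label{as:2}
The function $m$ has a local maximum point $y_*$ at which its Hessian is negative definite.
\end{assumption}

The inertia of a solid link is described by ten parameters, the moments of order at most two of its mass distribution. They range over an open subset of $\R^{10}$.

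\begin{proposition}[Genericity]\label{prop:generic}
Fix the geometry of a serial revolute arm in which no two consecutive joint axes are the same line. Then Assumption~\ref{as:2} holds for almost all values of the $10n$ inertial parameters.
\end{proposition}

All proofs are given in the Appendix. Gravity enters the results through the threshold
\[
h_*=\pi/\omega_*,\qquad \omega_*^2=\max_q\lambda_{\max}\big(M^{-1/2}\,\nabla^2V\,M^{-1/2}\big),
\]
which is half the shortest period of small oscillations about a rest state. If $V$ is constant, then $h_*=\infty$.

\section{Preliminaries: Homogeneous mechanical systems}

\subsection{Dilation symmetry and energy balance}

Let $(q(t),p(t))$ solve \eqref{eq:plant} and let $\lambda>0$. Then
\begin{equation}\label{eq:scale}
\big(q(t/\lambda),\ \lambda^{-1}p(t/\lambda)\big)
\end{equation}
solves \eqref{eq:plant} with the potential $\lambda^{-2}V$ and the input $\lambda^{-2}u(t/\lambda)$. We call \eqref{eq:scale} the motion \emph{at scale $\lambda$}. Its sampling period is $\lambda h$. Without gravity, therefore, the plant is homogeneous of positive degree with respect to dilations of the momentum, and all sampling periods are equivalent.

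The plant is also reversible: $(q(-t),-p(-t))$ is a solution with the input $u(-t)$. Finally, for a constant input,
\begin{equation}\label{eq:energy}
E(q,p)+V(q)-u^\top q=\mathrm{const}.
\end{equation}
Hence $|\dot q|^2\le C(1+|q|)$ along each solution, and the flow $\varphi^u_t$ is complete. It is analytic in the initial state and in $u$.

\subsection{Slow motions}

Near a rest state the linear criterion for controllability under sampling \cite{KHN} applies. Put
\[
J_h(x)=\det\frac{\partial\,\varphi_h^{u_1}(\varphi_h^{u_0}(x))}{\partial(u_0,u_1)}\bigg|_{u_0=u_1=\nabla V(q)} .
\]

\begin{lemma}\label{lem:slow}
Let Assumption~\ref{as:1} hold and let $0<h_0<h_*$. There are $c,C>0$ such that for every $h\in(0,h_0]$:
\begin{itemize}
\item[1)] if $\nu=|q_0-\bar q|+h|p_0|\le c$, then $(q_0,p_0)$ can be steered to $(\bar q,0)$ in two steps, with $|q(t)-\bar q|+h|p(t)|\le C\nu$ on the way;
\item[2)] $J_h(x)\ne0$ if $h|p|\le c$;
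\item[3)] some smooth sampled-time feedback makes the origin Lyapunov stable and brings all sufficiently small states to it in two steps.
\end{itemize}
\end{lemma}

\subsection{Rotation about the first axis}

Write $p=(P,p')\in\R\times\R^{n-1}$ and
\[
M=\begin{bmatrix}m&mA^\top\\ mA&S+mAA^\top\end{bmatrix},\qquad A(y)\in\R^{n-1},\quad S(y)\succ0 .
\]
Then
\begin{equation}\label{eq:routh}
\dot\phi=P/m-A^\top\dot y,\qquad E=P^2/(2m)+\tfrac12\dot y^\top S\dot y,\qquad S\dot y=p'-PA .
\end{equation}
Introduce $z=y-y_*$ and $\eta=p'-PA(y_*)$, and regard $S$ as a function of $z$. Put $a(z)=A(y)-A(y_*)$ and $U(z)=\frac1{2m(y)}-\frac1{2m(y_*)}$. Then $E=P^2/(2m(y_*))+\Ham$, where
\begin{equation}\label{eq:H}
\Ham(z,\eta,P)=\tfrac12\big(\eta-Pa(z)\big)^\top S(z)^{-1}\big(\eta-Pa(z)\big)+P^2U(z).
\end{equation}
Under Assumption~\ref{as:2},
\begin{equation}\label{eq:well}
a(0)=0,\qquad U(0)=0,\qquad\nabla U(0)=0,\qquad\nabla^2U(0)\succ0 .
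\end{equation}
With $(f_1,f')=u-\nabla V(q)$, the plant gives
\begin{equation}\label{eq:reduced}
\dot z=\Ham_\eta,\qquad\dot\eta=-\Ham_z+f'-f_1A(y_*),\qquad\dot P=f_1 .
\end{equation}
Without gravity, a torque along $e=(1,A(y_*))$ therefore spins the arm as a rigid body in the posture $y_*$.

\section{Discretization of Fixed-Time Control}

Assumptions~\ref{as:1} and~\ref{as:2} are in force throughout this section.

\subsection{Braking in two steps}

The first result contains no restriction on the momentum or on the sampling period.

\begin{theorem}[Braking]\label{thm:brake}
There is $\rho>0$, depending only on $M$, with the following property. For every $h>0$, every state with $|y-y_*|<\rho$ can be steered in two steps to a rest state with $|y-y_*|\le1$. The increment of $\phi$ during these steps can be prescribed to be any sufficiently large number.
\end{theorem}

The two torques have the form
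\begin{equation}\label{eq:inputs}
u_0=\big(\lambda^2-P(0)/h\big)e,\qquad u_1=(\beta-\lambda^2)e+\lambda^2(0,b),
\end{equation}
with a large $\lambda$, a bounded $\beta\in\R$ and a small $b\in\R^{n-1}$. No nonresonance condition on the frequencies in the centrifugal well is needed.

Run backwards, the same maneuver launches the arm from the posture $y_*$ with any momentum. This yields arbitrarily long transfers.

\begin{lemma}[Rest-to-rest transfers]\label{lem:rest}
For $0<h_0<h_*$ there is $N_1$ such that, for every $h\in(0,h_0]$, any rest state can be steered to any other one in $N_1$ steps.
\end{lemma}

\subsection{Reaching the braking posture}

It remains to bring the posture close to $y_*$ at a sampling instant, with no regard to the velocity. Let $q_*=(0,y_*)$, and let $\delta(q)\le\pi\sqrt n$ be the distance from $q$ to $q_*+2\pi\Z^n$.

\begin{lemma}[Progress]\label{lem:progress}
There is $\kappa>0$, depending only on $M$, with the following property. Let $x_0=(q_0,p_0)$ satisfy $\delta(q_0)\ge\rho$. Then for all but countably many $h>0$ there is a constant input for which
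\begin{equation}\label{eq:progress}
\delta(q(h))^2<\delta(q_0)^2-\kappa .
\end{equation}
\end{lemma}

The constant $\kappa$ does not depend on $p_0$. The proof uses only the balance \eqref{eq:energy} on $[0,h]$, so it needs no information about the fast motion between the samples.

\subsection{Main results}

\begin{theorem}[Steering in a bounded number of steps]\label{thm:steer}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $0<h_0<h_*$. There are an integer $N$, a number $c>0$ and a countable set $\mathcal C$ such that, for every $h\in(0,h_0]\setminus\mathcal C$, each state outside a closed null set
\[
Z_h\subset\{(q,p):|p|>c/h\}
\]
can be steered exactly to the origin in $N$ steps. Moreover:
\begin{itemize}
\item[1)] if $V$ is constant, this holds for all $h>0$ with the same $N$ and $c$;
\item[2)] if $n=2$, it holds with $\mathcal C=\emptyset$ and $Z_h=\emptyset$.
\end{itemize}
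\end{theorem}

By reversibility, $2N$ steps then connect almost any initial state to almost any final state.

\begin{theorem}[Consistent discretization]\label{thm:consistent}
Under the conditions of Theorem~\ref{thm:steer}, every stabilizing feedback $k$ has an almost global consistent discretization, with the sampling periods and the sets $Z_h$ given there. On each compact subset of $\R^{2n}\setminus\{0\}$ one has $\tilde u_h=k$ for all small $h$. If $k$ is fixed-time with bound $T$, then one can take $T_h\to T$ as $h\to0$.
\end{theorem}

Theorem~\ref{thm:consistent} is obtained from Theorem~\ref{thm:steer} by gluing feedbacks along a chain of sets, a standard device (cf.\ \cite{KK}).

\begin{remark}[On the scope of the results]
These are existence theorems for an exact frictionless model. The torques may be very large, and $\tilde u_h$ is in general discontinuous. Unlike \cite{PEP}, we prove no input-to-state stability. For $n\ge3$ the set $Z_h$ is the zero set of $J_h$. We do not know whether $Z_h$ and $\mathcal C$ can always be removed.
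\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Planar arms}

Take a planar arm with links of lengths $l_i>0$ and point masses $m_i>0$ at their ends. With $\theta_i=q_1+\dots+q_i$,
\[
m(y)=\sum_{i,j}a_{ij}\cos(\theta_i-\theta_j),\qquad a_{ij}=l_il_j\sum_{s\ge\max\{i,j\}}m_s>0 .
\]
At the stretched posture $y_*=0$ the quadratic part of $m$ is $-\frac12\sum a_{ij}(\theta_i-\theta_j)^2$, which is negative definite in $y$. Thus Assumption~\ref{as:2} holds for every $n\ge2$ and all masses and lengths. In a horizontal plane every sampling period is admissible. The feedback $k$ may be, for instance, inverse dynamics combined with any continuous fixed-time law for double integrators \cite{APA}.

\subsection{A homogeneous plant with no consistent discretization}

Consider
\[
\dot x_1=x_1^3+x_2^3,\qquad\dot x_2=x_2^3+u .
\]
Put $s=2x_1+x_2$ and $u=-2x_1^3-3x_2^3-s^3$. Then $\dot s=-s^3$, and $x_1\dot x_1\le-2x_1^4$ whenever $|x_1|\ge2|s|$. The closed loop is globally asymptotically stable and homogeneous of degree $2$, so it is nearly fixed-time stable.

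Now let $u$ be constant and $x_1(0),x_2(0)\ge R>0$. If $x_2\ge0$ on $[0,1/(2R^2)]$, then $x_1$ blows up in this interval. Otherwise $x_2$ decreases, so $u<-R^3$. After crossing zero it blows up within the time $\int_0^\infty(v^3+R^3)^{-1}dv\le3/(2R^2)$. Thus, for $R^2>2/h$, no input carries the solution to the next sampling instant. Theorem~\ref{thm:consistent} therefore has no analogue for general homogeneous plants of positive degree.

\section{Conclusions}

For generic frictionless revolute manipulators with an exact model and unbounded torques, a constant sampling period is compatible with exact fixed-time convergence from almost every state. This holds for every period without gravity, and for all but countably many periods below $h_*$ with gravity. The settling-time bound of a continuous-time controller is recovered in the limit $h\to0$. Removing the exceptional sets, estimating the required torques and treating friction remain open.

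\section{Appendix}

\subsection{Auxiliary results}

Let $\Ham$ be any function of the form \eqref{eq:H} with smooth coefficients satisfying $S\succ0$ and \eqref{eq:well}. Consider
\begin{equation}\label{eq:ramp}
\dot z=\Ham_\eta,\qquad\dot\eta=-\Ham_z+b+w'(t),\qquad\dot P=\iota+w_1(t),
\end{equation}
where $\iota=\pm1$ and $b$ are constant and $w=(w_1,w')$. For $P>0$ put
\[
r=\big(P|z|^2+|\eta|^2/P\big)^{1/2}.
\]

\begin{lemma}[Adiabatic estimate]\label{lem:adiabatic}
There are $L_0,C_0\ge1$, depending only on $\Ham$, with the following property. Let \eqref{eq:ramp} hold on a compact interval $I$, with $L_0\le L\le P\le\Lambda$, $|w|\le\bar w\le\frac12$ and $|b|\le1$. Let $t_0$ be either endpoint of $I$. If
\[
\nu:=r(t_0)+|b|L^{-3/2}+\bar w\sqrt\Lambda<1/C_0,
\]
then $r\le C_0\nu$ on $I$.
\end{lemma}

\textbf{Proof.} Work on the largest subinterval containing $t_0$ on which $r\le1$, and let $\bar r$ be the maximum of $r$ there. We have $|z|\le rP^{-1/2}$ and $|\eta|\le rP^{1/2}$. For large $L_0$ the vector $z$ is small, so \eqref{eq:H} and \eqref{eq:well} give
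\[
C^{-1}Pr^2\le\Ham\le CPr^2,\qquad |z^\top\Ham_z+\eta^\top\Ham_\eta-2\Ham|\le C|z|Pr^2 .
\]
Since $\Ham$ is a quadratic form in $(\eta,P)$, also $P\Ham_P=2\Ham-\eta^\top\Ham_\eta$. Define
\[
W=\frac{\Ham-b^\top z}{P}+\iota\,\frac{z^\top\eta}{2P^2}.
\]
Differentiation along \eqref{eq:ramp} yields
\[
\dot W=\frac{\iota}{P^2}\Big(\Ham-\tfrac12z^\top\Ham_z-\tfrac12\eta^\top\Ham_\eta+\tfrac32b^\top z\Big)-\frac{z^\top\eta}{P^3}+(\partial_\eta W)^\top w'+(\partial_PW)w_1 .
\]
Both $|\partial_\eta W|$ and $|\partial_PW|$ are at most $CrP^{-1/2}$. Using $r\le1$, we obtain
\[
|\dot W|\le C\big(r^2P^{-3/2}+|b|rP^{-5/2}+\bar w\,rP^{-1/2}\big).
\]
The function $P$ is monotone with $|\dot P|\ge\frac12$, so this bound can be integrated with respect to $P$. Moreover, $|W-\Ham/P|\le|b|\bar rL^{-3/2}+\bar r^2L^{-2}$. Therefore
\[
\bar r^2\le C\Big(r(t_0)^2+\bar r^2L^{-1/2}+\bar r|b|L^{-3/2}+\bar r\bar w\sqrt\Lambda\Big)\le C\bar r\nu+C\bar r^2L_0^{-1/2}.
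\]
For large $L_0$ this gives $\bar r\le C_0\nu<1$. Hence the subinterval is all of $I$. \hfill$\square$

\medskip
Put $S_0=S(0)$, $G=Da(0)$ and $K=\nabla^2U(0)$. For $w=0$, the linearization of \eqref{eq:ramp} at $z=\eta=b=0$ is
\begin{equation}\label{eq:linear}
S_0\ddot z+P(G-G^\top)\dot z+\iota Gz+P^2Kz=b,\qquad\eta=S_0\dot z+PGz .
\end{equation}
It is itself of the form \eqref{eq:ramp}, so Lemma~\ref{lem:adiabatic} applies to it. By linearity, no smallness of $\nu$ or $b$ is then required. We take the same $L_0,C_0$ for both systems.

Let $\iota=-1$ and $P=-t$. Define the matrix $\Gamma_L$ by $\Gamma_Lb=\eta(0)$, where $(z,\eta)$ solves \eqref{eq:linear} with zero data at $t=-L$.

\begin{lemma}[Effect of the bias]\label{lem:bias}
There is $\gamma>0$ such that $|\Gamma_Lb|\ge\gamma|b|$ for all $b$ and all sufficiently large $L$.
\end{lemma}

\textbf{Proof.} Suppose that $\Gamma_{L_j}b_j\to0$ with $|b_j|=1$ and $L_j\to\infty$. Lemma~\ref{lem:adiabatic}, applied on $[-L_j,t]$, shows that the corresponding solutions satisfy $r(t)\le C_0|t|^{-3/2}$ for $-L_j\le t\le-L_0$. A subsequence converges to a solution of
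\begin{equation}\label{eq:weber}
S_0\ddot z-t(G-G^\top)\dot z-Gz+t^2Kz=b,\qquad|b|=1,
\end{equation}
with $\dot z(0)=0$, and with $z=O(t^{-2})$ and $\dot z=O(|t|^{-1})$ as $t\to-\infty$. Equation \eqref{eq:weber} is invariant under $t\mapsto-t$, so $z$ is even. Hence $z\in L^1(\R)$, and $tz,\dot z\in L^2(\R)$.

The Fourier transform $v(\tau)=\int e^{-\mathrm i\tau t}z(t)\,dt$ is therefore real, even and continuous, with $v',\tau v\in L^2(\R)$. The transform of the constant $b$ is supported at $\tau=0$. For $\tau>0$, \eqref{eq:weber} thus becomes
\[
Kv''+\tau(G^\top-G)v'+G^\top v+\tau^2S_0v=0 .
\]
This is \eqref{eq:linear} with $P=\tau$, $\iota=1$, $b=0$ and with $(S_0,G,K)$ replaced by $(K,G^\top,S_0)$. Let $\tilde r$ be the quantity $r$ for this equation. The function $\tau\tilde r^2\le C(\tau^2|v|^2+|v'|^2)$ is integrable, so $\tilde r(\tau_j)\to0$ along some sequence $\tau_j\to\infty$. Lemma~\ref{lem:adiabatic} for this equation, with $t_0=\tau_j$ as the right endpoint, gives $\tilde r(\tau)=0$ for all large $\tau$. By uniqueness of solutions, $v=0$ for $\tau>0$. Hence $z=0$ and $b=0$, a contradiction. \hfill$\square$

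\subsection{The proof of Proposition \ref{prop:generic}}

Let $\ell_1,\dots,\ell_n$ be the joint axes. The parameters of link $i$ form a linear functional $\mu_i$ on the polynomials of degree at most two in the frame of that link, and
\[
m(y)=\sum_i\mu_i\big(\mathrm{dist}(\cdot,\ell_1)^2\big).
\]
For lines $\ell'$ and $\ell$, let $\psi_{\ell',\ell}$ be the derivative of $\mathrm{dist}(\cdot,\ell)^2$ along the rotation about $\ell'$. It is a polynomial of degree at most two, and
\begin{equation}\label{eq:dm}
\partial m/\partial q_j=\sum_{i\ge j}\mu_i(\psi_{\ell_j,\ell_1}).
\end{equation}
It has two further properties.
\begin{itemize}
\item[a)] If $\ell'\ne\ell$, then $\psi_{\ell',\ell}\ne0$. Otherwise all rotations about $\ell'$ would preserve the distance to $\ell$, and hence $\ell$ itself.
\item[b)] A half-turn about $\ell$ changes the sign of $\psi_{\ell',\ell}$. Indeed, take $\ell$ as the third coordinate axis and write a point as $\zeta=\zeta_\perp+\zeta_3e_3$. The rotation field has the form $v+\omega\times\zeta$, so $\psi_{\ell',\ell}=2\zeta_\perp^\top(v+\zeta_3\,\omega\times e_3)$.
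\end{itemize}

Let $Y$ be the open set of postures at which $\ell_j\ne\ell_1$ for all $j\ge2$. By a) and the triangular form of \eqref{eq:dm}, the linear map $\mu\mapsto\nabla m(y)$ is onto for every $y\in Y$. The transversality theorem \cite[Chapter 2]{GP} says that if $(y,\mu)\mapsto F(y,\mu)$ is a submersion, then zero is a regular value of $F(\cdot,\mu)$ for almost every $\mu$. Thus, for almost every $\mu$, all critical points of $m$ in $Y$ are nondegenerate.

Suppose that a global maximum point lies outside $Y$. Then $\ell_j=\ell_1$ there for some $j\ge3$. Turning joint $j$ does not change $m$, so the posture with $q_j$ replaced by $q_j+\pi$ is also a maximum point. Add the equations $\partial m/\partial q_{j-1}=0$ at these two postures. By b), the terms with $i\ge j$ cancel, leaving
\[
\mu_{j-1}(\psi_{\ell_{j-1},\ell_j})=0 .
\]
Both lines are fixed in the frame of link $j-1$. By a), this is a fixed nontrivial linear condition on $\mu$. Outside these $n-2$ hyperplanes every global maximum point belongs to $Y$. \hfill$\square$

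\subsection{The proof of Lemma \ref{lem:slow}}

At scale $1/h$ the period is $1$, the momentum is $hp$, and the total force is
\[
v-h^2\big(\nabla V(q)-\nabla V(\bar q)\big),\qquad v=h^2\big(u-\nabla V(\bar q)\big).
\]
This system depends smoothly on $(\bar q,h)\in(\R/2\pi\Z)^n\times[0,h_0]$, a compact set. Its linearization at $(\bar q,0)$ splits into scalar equations $\ddot\zeta+\omega^2\zeta=v_i$ with $\omega^2\in(-\infty,\pi^2)$. The two-step controllability determinant of such an equation is $2\omega^{-3}\sin\omega\,(1-\cos\omega)$, with the value $1$ at $\omega=0$. It never vanishes in this range. Claims 1) and 2) follow from the implicit function theorem, continuity and compactness.

For $\bar q=0$, let $(v_0(x),v_1(x))$ be the unique small pair of inputs steering a small state $x$ to zero. Let $x^+$ be the state after the first step. The pair $(v_1(x),0)$ steers $x^+$ to zero, so $v_0(x^+)=v_1(x)$ for small $x$. Hence the smooth feedback $v_0$ proves 3). \hfill$\square$

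\subsection{The proof of Theorem \ref{thm:brake}}

Put $g=\max|\nabla V|$ and apply \eqref{eq:inputs} with $|\beta|\le2g$ and $|b|\le b_0$. The small constants $\rho\le b_0$ and a large constant $L\ge2L_0$ are chosen below. Before rescaling, the final value of the first momentum is
\begin{equation}\label{eq:Pfinal}
P(2h)=h\beta-\int_0^{2h}\partial_\phi V(q(t))\,dt .
\end{equation}

Pass to scale $\lambda$ and put $\Theta=\lambda h$. By \eqref{eq:reduced}, the motion satisfies \eqref{eq:ramp} with $\iota=1$ and zero bias on $[0,\Theta]$, and with $\iota=-1$ and bias $b$ on $[\Theta,2\Theta]$. Furthermore,
\[
w=O(\lambda^{-2}),\qquad\eta(0)=O(\lambda^{-1}),\qquad P(t)=\min\{t,2\Theta-t\}+O(\lambda^{-1}).
\]
These estimates, and the terms $o(1)$ below, refer to $\lambda\to\infty$. They depend on $h$, $V$ and the initial state, but are uniform in $(b,\beta)$. The constants $C,C_1$ depend only on $M$, and $C_L$ depends also on $L$.

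\textbf{1) Spin-up.} For $b=0$ and $w=0$, the point $z=\eta=0$ is a solution of \eqref{eq:ramp} for any $P$. Gronwall's inequality on $[0,2L_0]$ gives $r(2L_0)\le C\rho+o(1)$ if $\rho$ is small. Apply Lemma~\ref{lem:adiabatic} on $[2L_0,\Theta]$ with $\Lambda=2\Theta$. Since $\bar w\sqrt\Lambda=O(\lambda^{-3/2})$, we get $r(\Theta)\le C\rho+o(1)$.

\textbf{2) Spin-down.} On $[\Theta,2\Theta-L]$ we have $P\ge L/2$. For small $b_0$ the same lemma gives
\begin{equation}\label{eq:rL}
r(2\Theta-L)\le C(\rho+b_0L^{-3/2})+o(1).
\end{equation}
On the last interval, of fixed length $L$, the motion differs by at most $C_Lb_0^2+o(1)$ from the solution of \eqref{eq:linear} with $P=2\Theta-t$ and the same initial data. The final value of $\eta$ in \eqref{eq:linear} is $\Gamma_Lb$ plus the contribution of these data. That contribution is at most $C$ times the right-hand side of \eqref{eq:rL}, with $C$ independent of $L$. This follows from Lemma~\ref{lem:adiabatic} until $P=L_0$, and from Gronwall's inequality afterwards. Thus
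\[
|\eta(2\Theta)-\Gamma_Lb|\le C_1(\rho+b_0L^{-3/2})+C_Lb_0^2+o(1),\qquad|z(2\Theta)|\le C_Lb_0+o(1).
\]

Choose $L$ so that Lemma~\ref{lem:bias} applies and $C_1L^{-3/2}\le\gamma/4$. Next choose $b_0$ small enough for the estimates above and for $C_Lb_0\le\min\{\gamma/4,1/2\}$. Finally, choose $\rho\le b_0$ with $C_1\rho\le\gamma b_0/4$. These choices depend only on $M$. For all $\lambda$ at or above some $\lambda_0$ we then have
\begin{equation}\label{eq:selfmap}
|b-\Gamma_L^{-1}\eta(2\Theta)|\le b_0,\qquad|z(2\Theta)|\le1 .
\end{equation}

\textbf{3) The angle of rotation.} The estimates above give $|\dot y|\le C_L(1+\sqrt{|P|})$ on $[0,2\Theta]$. By \eqref{eq:routh}, the increment $\Delta\phi$ is at least $\Theta^2/\max m-O(\Theta^{3/2})$. Let $\Phi$ be any number larger than all values of $\Delta\phi$ at $\lambda=\lambda_0$. Take $\lambda_1>\lambda_0$ such that all values of $\Delta\phi$ at $\lambda=\lambda_1$ exceed $\Phi$. Let $\Pi$ be the nearest-point projection of $\R$ onto $[\lambda_0,\lambda_1]$.

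\textbf{4) Fixed point.} By \eqref{eq:selfmap}, the continuous map
\[
(b,\beta,\lambda)\mapsto\Big(b-\Gamma_L^{-1}\eta(2\Theta),\ \ \frac1h\int_0^{2h}\partial_\phi V\,dt,\ \ \Pi(\lambda+\Phi-\Delta\phi)\Big),
\]
with the integral as in \eqref{eq:Pfinal}, sends $\{|b|\le b_0\}\times[-2g,2g]\times[\lambda_0,\lambda_1]$ into itself. By Brouwer's theorem it has a fixed point. At this point the final values of $\eta$ and $P$ vanish, so $p(2h)=0$. The choice of $\Phi$ and $\lambda_1$ excludes $\lambda\in\{\lambda_0,\lambda_1\}$, so $\Delta\phi=\Phi$. \hfill$\square$

\subsection{The proof of Lemma \ref{lem:rest}}

By Lemma~\ref{lem:slow}, rest states at distance at most $R$ are connected in $2\lceil R/c\rceil$ steps. In view of periodicity, it suffices to connect the origin to each rest state at $2\pi(j_1,j')$, $(j_1,j')\in\Z\times\Z^{n-1}$, in a number of steps independent of $j_1$, $j'$ and $h$.

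The action $\int_0^h(\frac12\dot q^\top M\dot q-V)\,dt$ has a minimizer among the paths from $q_*$ to $q_*+2\pi(0,j')$. It is a solution of \eqref{eq:plant} with $u=0$. Apply Theorem~\ref{thm:brake} at its end and, in reversed time, at its beginning. This gives a five-step motion between rest states in which the increment of $y$ is within distance $2$ of $2\pi j'$. The increment of $\phi$ can be made equal to $2\pi l$ for any sufficiently large integer $l$.

Shift this motion by a lattice vector so that it starts within distance $\pi\sqrt n$ of the origin, and add short transfers at both ends. The origin is thereby connected to $2\pi(l,j')$, for all large $l$, in a number of steps independent of $l$, $j'$ and $h$. Now take $l$ large and go to $2\pi(j_1+l,j')$. Then follow a shifted and reversed copy of the motion from the origin to $2\pi(l,0)$. \hfill$\square$

\subsection{The proof of Lemma \ref{lem:progress}}

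Put $D=\pi\sqrt n$. Let $d$ be the vector from $q_0$ to a nearest point of $q_*+2\pi\Z^n$, so that $\rho\le|d|\le D$.

\textbf{1) A short motion from rest.} Let the arm start from rest at $q_0$ under the constant total force $d$, without gravity. Then $q(t)=q_0+\frac12t^2M(q_0)^{-1}d+O(t^3)$, and
\[
|q(t)-q_0-d|^2=|d|^2-t^2d^\top M(q_0)^{-1}d+O(t^3)
\]
uniformly in $q_0$ and $d$. By compactness and continuous dependence, there are $\sigma,\kappa_1,\theta>0$, depending only on $M$, such that
\begin{equation}\label{eq:fall}
|q(\sigma)-q_0-d|^2<|d|^2-\kappa_1
\end{equation}
whenever $|q(0)-q_0|\le\theta$, the initial kinetic energy is at most $(D+1)\theta$, and the total force stays within $2\theta$ of $d$. Put $\kappa=\min\{\kappa_1,\theta^2/2\}$.

\textbf{2) An implicit choice of the torque.} Call $h$ \emph{bad} if \eqref{eq:progress} fails for every constant input, and fix a bad $h$. Let $\Delta(u)=q(h)-q_0$ and $E_0=E(x_0)+\max V-\min V$. By \eqref{eq:energy},
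\begin{equation}\label{eq:work}
0\le E(x(h))\le E_0+u^\top\Delta(u).
\end{equation}
For $\varepsilon>0$ it follows that $u^\top(\Delta(u)+\varepsilon u-d)>0$ on a large sphere. By Brouwer's theorem there is $u$ with
\[
\varepsilon u=d-\Delta,\qquad\Delta=\Delta(u).
\]
For this input \eqref{eq:work} gives $\Delta^\top(d-\Delta)\ge-\varepsilon E_0$, and hence
\[
|d|^2\ge|d-\Delta|^2+|\Delta|^2-2\varepsilon E_0 .
\]
Since $h$ is bad, $|d-\Delta|^2\ge\delta(q(h))^2\ge|d|^2-\kappa$. Thus $|\Delta|^2\le\kappa+2\varepsilon E_0\le\theta^2$ for all small $\varepsilon$.

\textbf{3) Holding the torque slightly longer.} Keep the same input after the time $h$ and pass to scale $\varepsilon^{-1/2}$. By \eqref{eq:work}, the rescaled kinetic energy at that moment is at most $\varepsilon E_0+\Delta^\top(d-\Delta)\le(D+1)\theta$ for small $\varepsilon$. The rescaled total force $d-\Delta-\varepsilon\nabla V$ is within $2\theta$ of $d$. By \eqref{eq:fall}, the period $h+\sigma\sqrt\varepsilon$ is not bad.

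This holds for all small $\varepsilon$. So every bad period is the left endpoint of an open interval containing no bad period. These intervals are disjoint, and therefore there are at most countably many of them. \hfill$\square$

\subsection{The proof of Theorem \ref{thm:steer}}

Let $Z_h=\{x:J_h(x)=0\}$. The function $J_h$ is analytic on $\R^{2n}$, and by Lemma~\ref{lem:slow} it is nonzero for $|p|\le c/h$. Hence $Z_h$ is a closed null set with the stated location.

Fix a countable dense set $X\subset\R^{2n}$. Let $\mathcal C$ be the union of the exceptional sets of Lemma~\ref{lem:progress} over all states in $X$ with $\delta(q)\ge\rho$. Take $h\in(0,h_0]\setminus\mathcal C$ and $x_0\notin Z_h$. By the inverse function theorem, the set reachable from $x_0$ in two steps contains a nonempty open set $O_0$.

Suppose that $O_j$ is a nonempty open set of states reachable in $j+2$ steps, on which $\delta^2<\pi^2n+1-j\kappa$. Pick $x=(q,p)\in O_j\cap X$. If $\delta(q)<\rho$, stop. Otherwise Lemma~\ref{lem:progress} supplies an input $u$ for which
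\[
O_{j+1}=\varphi_h^u(O_j)\cap\{\delta^2<\pi^2n+1-(j+1)\kappa\}
\]
is nonempty. This set is open because $\varphi_h^u$ is a diffeomorphism. The construction must stop with $j<(\pi^2n+1)/\kappa$. Theorem~\ref{thm:brake}, shifted by a lattice vector, then brings the arm to rest, and Lemma~\ref{lem:rest} takes it to the origin. Thus one may take
\[
N=4+\lceil(\pi^2n+1)/\kappa\rceil+N_1 .
\]

If $V$ is constant, the symmetry \eqref{eq:scale} transfers the result from one admissible period to all periods. This proves 1).

Let $n=2$, take any $x_0$ and $h$, and apply $u=(0,s)$. Then $P$ is bounded on $[0,h]$ independently of $s$. By \eqref{eq:energy} and \eqref{eq:routh},
\[
\tfrac12S\dot y^2\ge s\,(y-y(0))-C .
\]
At scale $\sqrt s$, as $s\to+\infty$, the motion converges on bounded time intervals to the motion from rest under the force $(0,1)$. Hence at a time $O(s^{-1/2})$ we have $\dot y>0$, and $y-y(0)$ exceeds a positive constant independent of $s$. The last inequality then keeps $\dot y$ above a positive multiple of $\sqrt s$ up to the time $h$. Thus $y(h)\to+\infty$ as $s\to+\infty$, and similarly $y(h)\to-\infty$ as $s\to-\infty$. Some $s$ gives $y(h)=y_*$. Theorem~\ref{thm:brake} and Lemma~\ref{lem:rest} now prove 2). \hfill$\square$

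\subsection{The proof of Theorem \ref{thm:consistent}}

\textbf{1) Small states.} Fix an integer $i\ge1$ and put $\tau_i=\min\{h_0,1/(2i)\}$. Every $h\le\tau_i$ has a multiple in $[\tau_i/2,\tau_i]$. Apply Lemma~\ref{lem:slow} with this multiple as the period. We obtain $r_i>0$ such that, for all $h\le\tau_i$, every state with $|x|\le r_i$ can be steered to the origin within the time $1/i$ without leaving the ball of radius $1/i$.

\textbf{2) Intermediate states.} Choose $T_i$ with $\xi(i,T_i)<r_i$. In the fixed-time case take $T_i=T$ instead. We claim that there is $h_i\in(0,\tau_i]$ with the following property. For $h\le h_i$, the sampled input $u=k(x(jh))$ takes every state with $|x|\le i$ into the ball $|x|\le r_i$ at a sampling instant not later than $T_i$.

If not, take violating trajectories with $h\to0$. Stop each at the time $T_i$ or when its norm reaches $\xi(i,0)+1$, whichever comes first. Their samples lie in a compact annulus, so they are uniformly Lipschitz. A subsequence converges to a solution of the continuous-time closed loop in $\{|x|\ge r_i\}$. This solution either reaches the norm $\xi(i,0)+1$ or exists up to $T_i$. Both cases are impossible, which proves the claim. We may assume that $h_i$ decreases to zero.

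\textbf{3) Gluing.} For an admissible $h\le h_1$, let $i$ be the largest index with $h\le h_i$. Define four sets, each with a control rule.
\begin{itemize}
\item $\Omega_0$ consists of the samples of all trajectories of the feedback of Lemma~\ref{lem:slow}, claim 3), that start in a small ball around the origin. The ball is chosen so that $\Omega_0\subset\{|x|\le1/i\}$. The rule is that feedback.
\item $\Omega_1$ consists of the states that can be steered to the origin within the time $1/i$ inside the ball of radius $1/i$. The rule is the first input of such a transfer with the fewest steps.
\item $\Omega_2$ consists of the states that the sampled feedback $k$ takes into $\Omega_1$ at a sampling instant not later than $T_i$. The rule is $k$.
\item $\Omega_3$ consists of the states that can be steered to the origin in at most $N$ steps. The rule is the first input of a transfer with the fewest steps.
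\end{itemize}
Let $\tilde u_h(x)$ be given by the rule of the first set containing $x$, and by $k(x)$ if there is none. For $h>h_1$ put $i=1$ and omit $\Omega_1$ and $\Omega_2$.

Under the rule of $\Omega_j$ the next sample is again in $\Omega_j$, and the number of remaining steps decreases until its goal is reached. Hence the index of the active set never increases. By Theorem~\ref{thm:steer}, $\Omega_3$ contains the complement of $Z_h$. From this complement the origin is reached, and then held, within the time
\[
T_h=Nh+T_i+1/i+2h .
\]
The rule of $\Omega_0$ gives Lyapunov stability. By 1) and 2), for $h\le h_1$ the active set on $1/i<|x|\le i$ is $\Omega_2$, so $\tilde u_h=k$ there. Since $i\to\infty$ as $h\to0$, the control approximation follows, and $T_h\to T$ in the fixed-time case. \hfill$\square$

\end{document}
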